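# Memory for Set Preferences: From Every Static Order to a Random Order, with an Exponential Gap for Adversarial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for subset selection decide on items one at a time and summarize their decisions in a short record. We ask whether a short record still exists when the order of the items is not known in advance. Let $f$ be any function of the subsets of $n$ items, and suppose that for each fixed order, $f$ can be evaluated with at most $W$ states per step. We prove that a single deterministic one-pass algorithm with $(\log nW)^{O(1)}$ bits of memory evaluates $f$ correctly on every subset, for all but a $1/n$ fraction of the orders. The exceptional orders are unavoidable. We give value functions over cardinality properties with $W\le 2n$ that need $\Omega(\sqrt n)$ bits if every order must be handled, and others that need $\Omega(n^{1/3})$ bits even with randomization. In our model both accepted and rejected items are announced, and only memory is measured.

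## 1. Introduction

A preference over subsets is manageable when little has to be remembered about a partial selection. Consider the editor of an online newspaper who accepts or rejects one article at a time. If she cares only about how many articles cover each of a few topics, then a few counters describe her past decisions.

Binshtok, Brafman, Domshlak, and Shimony (2009) built a preference language on such counts. The most effective ingredient of their solver is a table of NoGoods, each consisting of a vector of counts and a position in a static ordering of the items. They close with two related questions: how far the approach extends to other languages of set properties, and whether NoGood recording can be freed from the static ordering.

This paper studies a representation problem behind both questions. Instead of fixing a language, we allow every preference that has a small table of records under each static ordering. The meaning of a record may depend on the ordering, since the position tells us exactly which items have been decided. When the ordering is revealed on the fly, remembering that set can take $n$ bits. Is there always a short record that does without it?

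For arbitrary orders the answer is no. We exhibit a value function in the language of Binshtok et al. for which $O(\log n)$ bits suffice in every static order, while $\Omega(\sqrt n)$ bits are needed when the order is unknown (Theorem 1). A polynomial lower bound holds for randomized algorithms as well.

Our main result is that for almost all orders the answer is yes, with no further assumption on the preference (Theorem 2). In terms of communication complexity, it reads as follows. *If a total function of $n$ bits has deterministic one-way communication complexity at most $c$ under every partition of its input, then it has a one-pass random-order streaming algorithm that uses $(c+\log n)^{O(1)}$ bits.* The guarantee holds for each input separately.

The idea is to show that items are either predictable or exchangeable. The predictable ones can be learned from the stream. A decision on an exchangeable item can be traded for changes to the next block of a fixed list, and this turns the unknown order into a static one.

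Both results concern the size of the record. They do not bound the running time of a NoGood solver, and we make no claim that the record can be updated quickly.

## 2. Set Preferences and Their Signatures

The items are $[n]=\{1,\dots,n\}$, and a subset is a vector $x\in\{0,1\}^n$. A preference is given by a function $f$ on $\{0,1\}^n$ with an arbitrary range. Thus $f(x)$ may be a numerical value, a rank, or a vector of set-property values. Logarithms are binary.

### 2.1 Static Orders

Two assignments $u,v$ to a set $A\subseteq[n]$ are *interchangeable*, written $u\sim v$, if $f(u,w)=f(v,w)$ for every assignment $w$ to the other items. We repeatedly use the following fact: for any assignment $w$ to a set disjoint from $A$,

$$u\sim v\ \Longrightarrow\ (u,w)\sim(v,w). \tag{1}$$

The *width* $W$ of $f$ is the largest number of equivalence classes on any set $A$. After deciding on the items of $A$, an algorithm must distinguish these classes. If the order is static, then by (1) it needs nothing else. Hence $W$ is exactly the number of states per step needed in the worst static order.

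A function of $m$ counts has width at most $(n+1)^m$. Membership in a list of $L$ approved subsets has width at most $L+1$. In general, width is governed by a local form of substitutability.

**Proposition 1.** *Let $d$ be the largest size of a set on which no two distinct assignments are interchangeable. Then $2^d\le W\le(n+1)^d$.*

*Proof.* The lower bound is immediate. For the upper bound, take the lexicographically least member of each class on $A$. Any $d+1$ items have two interchangeable assignments, and by (1) the larger one occurs in no representative. So the representatives shatter no set of size $d+1$, and the lemma of Sauer (1972) bounds their number by $\sum_{j\le d}\binom nj$. ∎

### 2.2 Unknown Orders

A *signature scheme with $s$ bits* consists of at most $2^s$ states, an initial state, an update map, and an output map. It receives each pair $(i,x_i)$ exactly once. The new state depends only on the old state and the current pair. The maps may depend on $f$ arbitrarily. A *randomized* scheme is a probability distribution over such schemes.

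## 3. Adversarial Orders

Suppose that articles have two attributes, a section in $[K]$ and a rank in $[2m]$, with one article for each combination. The editor wants an issue devoted to one section and carrying that section's leading stories without a gap. Her value function is

$$U=\sum_{j=1}^{K}\sum_{h=1}^{2m}\ \mathbf 1\big\langle|\text{Section}\ne j|=0\big\rangle\cdot\mathbf 1\big\langle|\text{Section}=j\wedge\text{Rank}\le h|=h\big\rangle,$$

where $|\varphi|$ counts the selected articles that satisfy $\varphi$. This is a generalized additive value function with two boolean set properties per factor. There are $n=2Km$ items.

**Theorem 1.** *For $K,m\ge2$, the width of $U$ is at most $2n$. Nevertheless:*

*(a) If $K=m$, a deterministic scheme that computes the parity of $U$ for every subset and order needs at least $m/3=\Omega(\sqrt n)$ bits.*

*(b) If $K=m^2$, a randomized scheme that computes this parity with probability at least $2/3$, for every subset and order, needs at least $m/324=\Omega(n^{1/3})$ bits.*

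*Proof.* Fix $A$. One assignment to $A$ accepts nothing, and all those that accept from two sections are interchangeable. The class of any other assignment is determined by its section and the first rank it rejects there, if any. Hence $W\le2+K(2m+1)\le2n$.

Write $(j,r,a)$ for the article of section $j$ and rank $2r-1+a$, where $a\in\{0,1\}$. Call $r\in[m]$ its *row*. Our streams are specified by a set of *active* sections for each row, by bits $Z_{rj}$, and by a section $J$. They have three phases.

1. For $r=1,\dots,m$, reject $(j,r,Z_{rj})$ for each section $j$ active in row $r$, in increasing order of $j$.
2. For $r=1,\dots,m$, accept $(J,r,1-Z_{rJ})$.
3. Present the remaining articles in a fixed order, accepting exactly those of section $J$.

If $J$ is active exactly in rows $\rho,\dots,m$, then $U=2\rho-2+Z_{\rho J}$. In that case phase 3 does not depend on the *hidden bits* $Z_{\rho J},\dots,Z_{mJ}$. Let $q_r$ be the state after $r$ rows of phase 1, and let $q^*$ be the state after phase 2.

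Suppose now that $Z$ is uniform and independent of the other data, and that $J$ is active in all rows. Let $I_\rho$ be the mutual information between $Z_{\rho J}$ and $q^*$, given all the data except $Z_{\rho J},\dots,Z_{mJ}$. By the chain rule,

$$I_1+\dots+I_m\le s. \tag{2}$$

Thus most bits of section $J$ are forgotten. We show that the scheme cannot recognize the one that matters.

(a) Make each section active in all rows or in none, by a fair coin. Choose $Z$, $J$ and $\rho$ uniformly. Call a section *certified* if it is active in every such stream that reaches the observed state $q_{\rho-1}$ after $\rho-1$ rows. A state that certifies $k$ sections has probability at most $2^{-k}$. The expected number of certified sections is therefore at most the entropy of the state, which is at most $s$.

Condition on $J$ being active. Then $J$ is certified with probability at most $2s/K$. By (2), the probability that $q^*$ and the non-hidden data determine $Z_{\rho J}$ is at most $s/m$. If $s<m/3$, some outcome avoids both events. We obtain two streams that differ only in their hidden bits, disagree on $Z_{\rho J}$, and reach the same $q^*$.

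Since $J$ is not certified, we can replace the first $\rho-1$ rows of phase 1, in both streams, by a common history that leads to $q_{\rho-1}$ with $J$ inactive. The state $q^*$ is unchanged. The new streams have the same phase 3, so they give the same output, although their values differ in parity. This is a contradiction.

(b) Choose independent uniform $\tau_j\in[m]$, and make section $j$ active from row $\tau_j$ on. Choose $Z$ and $J$ uniformly. Fix a deterministic scheme that succeeds with probability at least $2/3$ on this distribution.

For a fixed $\rho$, put
$$\mathcal B=\big(\max(\tau_j,\rho),\,Z_{\ge\rho,j}\big)_{j\in[K]},\qquad X_j=(\tau_j,Z_{<\rho,j}).$$
The $X_j$ are independent given $\mathcal B$, so $\sum_j I(X_j;q_{\rho-1}\mid\mathcal B)\le s$. Consider the relative entropy of the law of $q_{\rho-1}$ given $(J,\mathcal B,X_J)$ with respect to its law given $\mathcal B$. Its mean is at most $s/K$. Conditioned on any value of $\tau_J$, its mean is therefore at most $sm/K=s/m$.

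Let $Y=(J,\mathcal B,Z_{<\rho,J},q_{\rho-1})$. The first three components have the same law under $\tau_J=1$ as under $\tau_J=\rho$. By Pinsker's inequality, the two laws of $Y$ are within total variation distance $2\sqrt{s/m}$. Note that $Y$ determines $q^*$.

Let $Y^-$ be $Y$ with the hidden bits deleted, and consider guessing $Z_{\rho J}$ from $(Y^-,q^*)$. Under $\tau_J=1$, Pinsker's inequality bounds the success probability by $1/2+\sqrt{I_\rho}$. Under $\tau_J=\rho$, we can do as well as the scheme, because given $Y^-$, phase 3 is independent of the hidden bits and can be simulated. Averaging over $\rho$ and using (2), we get
$$\tfrac23\le\tfrac12+3\sqrt{s/m}.$$
Hence $s\ge m/324$. ∎

Part (a) is tight up to a constant factor, since $2m+O(\log K)$ bits can store a selection from one section.

## 4. Random Orders

**Theorem 2.** *Every function $f$ on $\{0,1\}^n$ of width $W$ has a deterministic signature scheme with $O(\log^{31}(nW))$ bits and the following property. For every $x$, if the items arrive in uniformly random order, the scheme outputs $f(x)$ with probability at least $1-1/n$.*

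The proof occupies this section. We have not tried to optimize the exponent.

Let $\lambda=\lceil C\log(nW)\rceil$ for a sufficiently large absolute constant $C$. If $n<\lambda^{27}$ we store $x$, so assume otherwise. "With high probability" means except with probability $n^{-10}$. We use the Chernoff bounds, including their versions for sampling without replacement and for events with bounded conditional probabilities. The distance between distributions is total variation distance.

### 4.1 Exchanging Items

An assignment $z$ to a block $B$ of items *flips* the pair $(i,a)$ if $i\notin B$ and, for some $v$,
$$(a,z)\sim(1-a,v)\quad\text{on }\{i\}\cup B.$$
It *frees* $i$ if it flips both $(i,0)$ and $(i,1)$. By (1), these properties persist when $z$ is extended to a larger block that avoids $i$.

An item is *loose* in an assignment $u$ if some $v\sim u$ differs from $u$ on that item. An assignment with no loose items is *rigid*.

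**Lemma 1.** *(a) In a uniformly random assignment to any set, the expected number of items that are not loose is at most $\log W$.*

*(b) There is a rule that predicts the value of an item from an assignment to other items, with the following property. For every rigid assignment $u$ to a set $A$, at most $\log W$ of the values $u_i$ are mispredicted from $u_{A\setminus\{i\}}$.*

*Proof.* (a) If $k$ items are not loose, the class has probability at most $2^{-k}$. The expectation is thus at most the entropy of the class.

(b) There are at most $W$ rigid assignments to $A$. A subgraph of the hypercube with minimum degree $k$ has at least $2^k$ vertices, as one sees by splitting on a coordinate. By repeatedly removing a vertex of least degree, we can therefore list the rigid assignments so that each has at most $\log W$ later neighbors. Given an assignment to $A\setminus\{i\}$, predict according to its last rigid completion, or arbitrarily if there is none. Each mistake on $u$ exhibits a different later neighbor of $u$. ∎

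The next lemma supplies a fixed list of blocks, any of which can absorb a decision on any of many items.

**Lemma 2.** *Let $P\subseteq[n]$ and $1\le k\le|P|/\lambda^4$. There are disjoint blocks $B_1,\dots,B_k\subseteq P$ of size $\lambda^2$, with assignments $z_1,\dots,z_k$, such that at least half the items of $P$ are freed by every $z_t$.*

*Proof.* Choose $i\in P$, a value $a$, a $\lambda$-subset of $P\setminus\{i\}$, and an assignment to that subset, all uniformly. By Lemma 1(a) and symmetry, the assignment fails to flip $(i,a)$ with probability at most $\log W/(\lambda+1)\le1/16$. So for at least three quarters of the items $i$, each of $(i,0)$ and $(i,1)$ is flipped with probability at least $1/2$. Call these items *typical*.

Draw $k\lambda$ disjoint random $\lambda$-subsets of $P$ with random assignments, and join them in groups of $\lambda$ to form the blocks. At most $|P|/\lambda^2$ items are used. Given the earlier subsets, each subset is therefore within distance $2/\lambda$ of the distribution above. For typical $i$, the probability that no subset in a given block flips $(i,a)$ is at most $0.6^\lambda$. By a union bound, some outcome has no such failure. In that outcome, every unused typical item is freed by all the blocks. ∎

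### 4.2 Learning from a Sample

Fix $x$ and disjoint sets $S_0,S_1$ of items. Let $\nu$ be the equal mixture of the uniform distributions on these two sets.

Given independent random orderings of $S_0$ and $S_1$, a *draw* selects one of them by a fair coin and takes its next item. Among the first $h$ draws, any $\ell$ consecutive ones, conditioned on their predecessors, are within distance

$$\ell h/\min(|S_0|,|S_1|) \tag{3}$$

of $\ell$ independent samples from $\nu$.

**Lemma 3.** *There is a procedure that sees only $2\lambda^{10}$ draws with their values in $x$, and returns a set $\Phi\subseteq[n]$ and a vector $p\in\{0,1\}^n$. If $|S_0|,|S_1|\ge\lambda^{20}$, then with high probability:*

*(a) each $i\in\Phi$ is freed by $x_B$ with probability at least $1/2$, where $B$ consists of $\lambda^9$ fresh independent samples from $\nu$;*

*(b) for $a=0,1$, at most $|S_a|/\lambda$ items $i\in S_a\setminus\Phi$ have $p_i\ne x_i$.*

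*Proof.* Put $b=\lambda^2$ and $\theta=\lambda^{-4}$. Let $L(T)$ be the set of loose items of $x_T$. A *small block* consists of $b-1$ independent samples from $\nu$. With $B$ a small block, define
$$P_1=\{i:\Pr[\,i\in L(B\cup\{i\})\,]\ge\theta\},\qquad P_2=\{i:\Pr[\,i\in L(B\cup\{i\})\subseteq P_1\,]\ge\theta\}.$$
Let $T$ consist of $b$ independent samples. A union bound over the samples gives $\Pr[L(T)\not\subseteq P_1]\le b\theta$. A second one gives

$$\Pr[L(T)\not\subseteq P_2]\le2b\theta. \tag{4}$$

We claim that $\lambda^9$ independent samples free any given $i\in P_2$ with probability at least $0.9$. Divide them into $b$ lists of $\lambda^5$ small blocks. Except with probability $O(\lambda^{-2})$, the samples are distinct from each other and from $i$.

Except with probability $e^{-\lambda}$, the first list contains a block $B$ with $(x_i,x_B)\sim(1-x_i,v)$, where $v$ differs from $x_B$ only on items of $P_1$. This flips $(i,x_i)$. Give each item $j$ on which they differ a list of its own. Except with probability $e^{-\lambda}$, that list contains a block that flips $(j,x_j)$. These blocks let us turn $x_B$ into $v$ without touching $i$. We can then apply the first equivalence backwards, which flips $(i,1-x_i)$. The claim follows.

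The procedure cuts its first $\lambda^{10}$ draws into $\lambda$ equal blocks. It lets $\Phi$ be the set of items freed by at least $0.7\lambda$ of them. By (3) and the Chernoff bounds, with high probability (a) holds and $P_2\subseteq\Phi$. Fix such a $\Phi$.

For $i\notin\Phi$ and a small block $B$, predict $x_i$ from $x_{B\setminus\Phi}$ by Lemma 1(b), or read it off if $i\in B$. Let $e_i$ be the probability of a mistake. Whenever $L(T)\subseteq\Phi$, the assignment $x_{T\setminus\Phi}$ is rigid, by (1). Hence, by (4) and the symmetry among the $b$ samples,
$$\sum_{i\notin\Phi}\nu(i)\,e_i\le\frac{\log W}{b}+2b\theta\le\frac1{8\lambda}.$$
So the items with $e_i>1/4$ form at most a $1/\lambda$ fraction of each $S_a$.

The procedure forms $\lambda$ further blocks of $b-1$ draws and lets $p_i$ be their majority prediction. With high probability, this is correct for every $i\notin\Phi$ with $e_i\le1/4$. ∎

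### 4.3 The Signature

We first describe a randomized scheme. It uses fresh coins for each application of Lemma 3. It also assigns the items independently and uniformly to $2\lambda^{26}$ *groups*. The first $\lambda^{26}$ groups form the *half* $H_1$, and the others form $H_2$. Besides a step counter, the state has three parts.

**The transcript.** The scheme maintains a *default* vector $c$ and a set $F$ of items found to be exchangeable, as in Figure 1. An *error* is an unread item $i\notin F$ with $x_i\ne c_i$. Each level is designed to halve the bound $N$ on the number of errors.

```
c ← 0;  F ← ∅;  N ← n
while N ≥ λ^27 do                                         (a level)
    Q ← [n] \ F
    loop                                                  (a round)
        let S0 be the unread items of Q with x_i = c_i,
            and S1 those with x_i ≠ c_i
        read the next ⌈λ^11 · n/N⌉ items,
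            keeping the first 2λ^10 from S0 and from S1
        if too few came from S1 then exit loop
        if too few came from S0 then complement c on Q; exit loop
        compute (Φ, p) from the kept items by Lemma 3
        open the batch Φ ∩ Q and add it to F
        Q ← {i ∈ Q \ Φ : p_i ≠ c_i}
    N ← N/2
read the remaining items
```

*Figure 1: Learning the default and the exchangeable items.*

The scheme aborts if a level needs more than $\lambda$ rounds. There are thus at most $\lambda^2$ rounds. By the end of level $N$, the number of items read is at most

$$4\lambda^{12}n/N\le n/2. \tag{5}$$

The *transcript* lists the items kept in each round, with their values, and takes at most $\lambda^{14}$ bits. Given the coins, it determines $c$, $F$, $Q$ and the batches. The sets $S_0$ and $S_1$ need not be stored, since membership can be tested on arrival. The default of an item never changes after it enters $F$.

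**The registers.** When a batch is opened at level $N$, set $P$ equal to the batch. While $|P|\ge\lambda^{27}$, apply Lemma 2 with
$$k=\lfloor\min(N,|P|)/\lambda^{25}\rfloor,$$
and remove from $P$ the items freed by all $k$ blocks. The removed items form a *cell*, and the blocks form its *register*. A register lies in its batch and is disjoint from its own cell.

Each batch splits into at most $\lambda$ cells and fewer than $\lambda^{27}$ *leftover* items. We make all choices canonically, so that they too are determined by the transcript.

For each cell and group, the scheme stores a counter $t$, initially zero, and the class of an assignment $(v_1,\dots,v_t)$ to $B_1\cup\dots\cup B_t$. Suppose that an item $i$ of this cell and group arrives after the batch is opened, with $x_i\ne c_i$. The scheme then *transfers* it: it increments $t$, chooses $v_t$ such that
$$(x_i,z_t)\sim(c_i,v_t),$$
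and updates the stored class, which is possible by (1). It aborts if $t$ would exceed $k$.

These operations are hypothetical. The scheme does not know the true values of the register's items, and every group starts from the same $z_1,\dots,z_k$.

**The checksum.** Let $\tilde x_i=c_i$ if $i$ is transferred, and $\tilde x_i=x_i$ otherwise. The scheme stores the sums $\sum_i\tilde x_i\,i^e$ for $0\le e<2\lambda^{30}$, modulo a prime in $(n,2n]$.

In total, the state has $O(\lambda^{31})$ bits.

### 4.4 Most Runs Are Good

Call a run on $x$ *good* if it does not abort and satisfies the following conditions.

- **(G1)** The vector $\tilde x$ differs from the final default in at most $\lambda^{30}$ places.
- **(G2)** For each batch, opened at level $N$, each half contains a family of disjoint blocks such that every item of the batch is freed by $x_B$ for at least $N/\lambda^{22}$ blocks $B$ of the family.

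**Lemma 4.** *For every $x$, the run is good with probability at least $1-n^{-2}$.*

*Proof.* We take a union bound over $O(n^2)$ events, each of which holds with high probability.

*Errors.* At the start of a round, the unread items are in uniformly random order. By (5), a set $S$ of unread items contributes between $\lambda^{11}|S|/N$ and $4\lambda^{11}|S|/N$ items to the round in expectation. We may therefore assume that too few items come from $S_a$ only if $|S_a|<N/8$, and that enough come only if $|S_a|\ge N/\lambda^2$. Since $N/\lambda^2\ge\lambda^{20}$, we may also assume the conclusions of Lemma 3 whenever it is invoked.

We show by induction that level $N$ starts with at most $N$ errors. Each invocation of Lemma 3 shrinks $S_0$ by a factor of at least $\lambda$, so the level has at most $\log n+1\le\lambda/8$ rounds. Each invocation drops at most $N/\lambda$ errors from $Q$ without putting them in $F$. Thus at most $N/8$ errors lie outside $Q$ when the level ends. Inside $Q$, the errors then belong to $S_1$ after the first kind of exit, and to $S_0$ after the second. Either way there are fewer than $N/8$ of them, which completes the induction.

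*Capacity.* Figure 1 ignores the groups, so we may fix its execution and choose the groups afterwards. The items transferred from a cell were errors when their batch was opened. Hence there are at most $M=\min(N,|P|)$ of them, where $M\ge\lambda^{27}$. A group receives at most $M/(2\lambda^{26})$ in expectation, and with high probability at most $k=\lfloor M/\lambda^{25}\rfloor$. So the run does not abort.

*Condition (G2).* Consider the sets $S_0,S_1$ of the round that opened the batch, and a half $H$. With high probability $|S_a\cap H|\ge|S_a|/3$ for both $a$. Given these sizes, a random ordering of $S_a\cap H$ is distributed as an initial segment of a random ordering of $S_a$, independently for the two values of $a$.

We can therefore make draws inside $H$ to form $\lfloor N/\lambda^{21}\rfloor$ disjoint blocks of size $\lambda^9$. By (3), each block is within distance $1/\lambda$ of independent samples, given its predecessors. By Lemma 3(a), with high probability every item of the batch is freed by at least a third of the blocks.

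*Condition (G1).* If $\tilde x_i$ differs from the final default, then $i$ is a leftover item, or it was an error when it arrived, or its default was complemented after it arrived.

There are at most $\lambda^{29}$ leftover items. With high probability at most $\lambda^{12}$ errors arrive in each round, and fewer than $\lambda^{27}$ remain after the last level.

For the third kind, note that $Q$ has at most $2N$ unread items when $c$ is complemented on it. Fix a set $Q$, a level $N$, and a time satisfying (5). If $|Q|>8N$, the probability that at most $2N$ of its items are unread is at most $e^{-N/2}$. If $|Q|\le8N$, the expected number read is at most $32\lambda^{12}$, and this number exceeds $\lambda^{15}$ with probability at most $2^{-\lambda^{15}}$.

Given the coins, at most $2^{\lambda^{14}}$ sets $Q$ can arise. A union bound over sets, levels and times shows that, with high probability, each level complements at most $\lambda^{15}$ items already read. The three kinds together number at most $\lambda^{30}$. ∎

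### 4.5 Good Runs Determine the Value

**Lemma 5.** *Fix the coins and the groups. If good runs on $x$ and $y$, possibly in different orders, end in the same state, then $f(x)=f(y)$.*

*Proof.* The runs have the same transcript, and hence the same defaults, batches, cells and registers. By (G1), the vector $\tilde x-\tilde y$ has at most $2\lambda^{30}$ nonzero entries. Its checksum vanishes, so $\tilde x=\tilde y$ by the nonsingularity of Vandermonde matrices.

Fix a cell and a group. Let $D$ be the set of their items that are transferred in at least one of the two runs. Let $R$ be the union of the register blocks used, and $z$ their initial assignment. Both are the same in the two runs, because the counters agree. Let $v$ and $v'$ be the assignments to $R$ that the runs produce. The stored classes agree, so composing the transfers gives

$$(x_D,z)\sim(\tilde x_D,v)\sim(\tilde y_D,v')\sim(y_D,z). \tag{6}$$

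The sets $D$ are pairwise disjoint and cover all the differences between $x$ and $y$. We change $x$ into $y$ one set at a time, treating first the sets in $H_1$ and then those in $H_2$. It suffices to show that each step preserves $f$.

Let $w$ be the vector just before the step for $D$. If $D\subseteq H_1$, then $w$ agrees with $x$ on $H_2$. If $D\subseteq H_2$, then $w$ agrees with $y$ on $H_1$. In either case, (G2) for one of the runs gives a family of disjoint blocks that avoid $D$, such that each item of $R$ is freed by $w_B$ for at least $N/\lambda^{22}$ blocks $B$ of the family.

Now $|R|\le N/\lambda^{23}$, and at most $|R|$ of the blocks meet $R$. We can therefore give each item of $R$ a block of its own that frees it and avoids $R$. Using these blocks, flip the items of $R$ on which $w$ differs from $z$. This yields an equivalence $w_A\sim w'_A$ on a set $A\supseteq R$ disjoint from $D$, with $w'_R=z$.

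Replace $w_A$ by $w'_A$. Then replace $x_D$ by $y_D$, using (6). Finally, replace $w'_A$ by $w_A$. None of the three replacements changes $f$. ∎

*Proof of Theorem 2.* In a final state reached by some good run, output the value of that run's input. This is well defined by Lemma 5. By Lemma 4, the output is correct with probability at least $1-n^{-2}$.

It remains to remove the scheme's own randomness. Store the first four arrivals and their values, and run the scheme for the resulting restriction of $f$, whose width is at most $W$. For each of the at least $n^4/2$ ordered quadruples of items, fix the coins and groups by an independent random choice.

For a given $x$, the fraction of orders that fail is then an average of independent $[0,1]$-valued variables, each of mean at most $1/(2n)$. By Hoeffding's inequality, it exceeds $1/n$ with probability at most $e^{-n^2/4}<2^{-n}$. So some choice works for all $x$. ∎

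## 5. Related Work

Width, as used here, is the width of ordered binary decision diagrams under the worst variable order (see Wegener, 2000). The closest earlier result known to us is that of Szegedy (1993). He proved that families of boolean functions with bounded communication complexity under every partition are exactly those computed by programs over a fixed finite commutative monoid. Such a program is a signature scheme for all orders, and so is a vector of counts. Theorem 1 shows that the monoid may have to be doubly exponential in the communication cost. Theorem 2 gives a quasi-polynomial number of states, $2^{(\log nW)^{O(1)}}$, at the price of giving up commutativity and a small fraction of the orders.

Other general simulations convert a streaming algorithm into a distributed one (Feldman, Muthukrishnan, Sidiropoulos, Stein, & Svitkina, 2010) or into a linear sketch (Li, Nguyen, & Woodruff, 2014). Kallaugher and Price (2020) show the limits of the latter conversion on restricted streams. These works start from an algorithm that already handles unknown orders. Random order is known to help for particular problems, such as selection (Guha & McGregor, 2009), and for testable properties of bounded-degree graphs (Monemizadeh, Muthukrishnan, Peng, & Sohler, 2017). Theorem 2 concerns exact evaluation of arbitrary functions of small width.

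Several of our tools are borrowed. The predictor in Lemma 1(b) is the one-inclusion rule of Haussler, Littlestone, and Warmuth (1994), applied to a partial concept class in the sense of Alon, Hanneke, Holzman, and Moran (2021). Figure 1 is a form of boosting by filtering (Schapire, 1990). The checksum is a Reed–Solomon syndrome, and the last step of the proof follows Newman (1991). Borrowing items and later restoring them recalls catalytic computation (Buhrman, Cleve, Koucký, Loff, & Speelman, 2014). Inequality (2) is the usual information bound for the augmented index problem.

## 6. Conclusion

We compared three ways of presenting items to an algorithm that evaluates a set preference. Short records for all static orders always yield one short record for almost all orders. They need not yield one for all orders, even for generalized additive value functions over cardinality properties.

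Some questions remain. We do not know whether polynomial width always permits about $\sqrt n$ bits in an adversarial order, which would make Theorem 1(a) extremal. It would also be useful to identify preference languages for which the signature of Section 4 can be updated in polynomial time. Finally, our proof relies on exact interchangeability, and we do not know whether randomized one-way protocols for all partitions would suffice.
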